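\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Quantile Tempering without the Mode Points:\\ How Many Chains Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Quantile Tempering Algorithm (QuanTA) of Tawn and Roberts speeds up parallel tempering by rescaling each swapped state about a mode point, and it runs a population of chains in order to estimate these points. This paper asks how large the population must be if it is the only source of information about the modes. The targets are mixtures of boundedly many unit-variance Gaussians in $\R^d$, and the samplers are all those whose proposals may inspect every chain but may not evaluate the target. The least population that achieves a prescribed spectral gap is determined up to a constant factor. It depends on how many chains one proposal may move. For modes at distances up to $d^a$, with $a>1/3$, an inverse polynomial gap takes a population of order $d$ if one chain moves, of order $d^{1/3}(\log d)^{2/3}$ if two move, and of order $\log d$ if three or more move. The middle rate improves on the $d^{1/2}$ of parallel tempering and is attained by a version of QuanTA. The constructions use two swap moves that are always accepted on a Gaussian target although they use neither its mean nor its covariance.
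\end{abstract}

\section{Introduction}

Suppose that samples are wanted from a multimodal density $\pi$ on $\R^d$. Parallel tempering (PT), \cite{geyer}, runs one chain for each of several powers $\pi^\beta$ and lets neighbouring chains exchange their states. Its cost is a population that grows with the dimension. Exchanges are accepted at a non-degenerate rate only if the values of $\log\beta$ are spaced by $O(d^{-1/2})$, \cite{atchade}, and the same square root governs the non-reversible version, \cite{syed}.

The QuanTA algorithm of Tawn and Roberts, \cite{quanta}, rescales each exchanged state about the centre of its mode. For a Gaussian mode with known centre this removes the restriction on the spacing altogether. The centres are not known, so QuanTA runs $N$ copies of the schedule and clusters one half of the population to find centres for the other half. The cluster centres may be used as they stand or refined by numerical optimisation. The theory in \cite{quanta} treats the mode point as given, and the experiments take $N=100$.

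Thus QuanTA saves chains by removing temperatures and spends chains on learning the centres. \emph{If the centres have to come from the population, how many chains are needed in total?} Locating a Gaussian mean to within a bounded distance takes order $d$ samples, which suggests that more is spent than is saved.

This turns out to be false. Take Gaussian mixtures whose means are within $d^a$ of each other, for a fixed $a>0$, and require a spectral gap of at least $d^{-A}$, for a large fixed $A$. Allow every proposal that can be computed from the positions of the chains. Then the least possible population has the following order.
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
Chains moved by one proposal & 1 & 2 & 3 or more\\ \hline\hline
$a\le 1/3$ & $d$ & $d^{a}(\log d)^{-1/2}$ & $\log d$\\ \hline
$a>1/3$ & $d$ & $d^{1/3}(\log d)^{2/3}$ & $\log d$\\ \hline
\end{tabular}
\end{center}
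The cube root has a simple informal explanation. A centre estimated from $s$ chains is wrong by about $(d/s)^{1/2}$ standard deviations. A rescaled swap across a spacing $\epsilon$ inherits only a fraction $\epsilon$ of this error, and a schedule with that spacing already contains $s\approx1/\epsilon$ chains at comparable temperatures. Setting $\epsilon(d\epsilon)^{1/2}\approx1$ gives $\epsilon\approx d^{-1/3}$.

There are three theoretical results. Theorem~\ref{thm:lower} finds a bottleneck for every sampler in the class, on every schedule. Theorem~\ref{thm:upper} bounds the spectral gaps of three explicit schemes. It concerns the full Markov chains, with random walk Metropolis (RWM) updates, and assumes neither fast local mixing nor separation of the modes. Theorem~\ref{thm:main} shows that the two bounds match, and also gives the least number of temperature levels for each $N$.

Spectral gaps of tempering with the usual temperature moves on mixtures are studied in \cite{madras}, \cite{woodard} and \cite{ge}. Recently, \cite{rudzis} obtained polynomial bounds for two Gaussian components, allowing unequal variances, along a tempering path built from the affine span of the means. Transformed swaps have been combined with mode finding in \cite{alps} and with trained transport maps in \cite{invernizzi} and \cite{zhang}. These works do not bound the population from which such information can be learned. The closest result in spirit is the theory of sample amplification, \cite{axelrod}. There, order $\sqrt d$ draws from a Gaussian with unknown mean suffice to manufacture one more, whereas order $d/\log d$ are needed if the given draws may not be altered. The one-chain column above is a dynamic counterpart of the second statement. The other two columns appear to be new.

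The paper is organised as follows. Section~\ref{sec:blind} defines the targets and the samplers. Section~\ref{sec:moves} presents the transformation moves, Section~\ref{sec:centres} the estimation of centres, and Section~\ref{sec:schemes} the resulting schemes. The theorems are stated and interpreted in Section~\ref{sec:theory}, and their proofs are completed in the Appendix.

\section{Parallel Tempering with Blind Proposals}\label{sec:blind}

Write $\phi_\beta$ for the density of $N(0,I_d/\beta)$. Fix $w\in(0,1/2]$ throughout. For $d\ge2$ and $D\ge2$, let $\mathcal M(d,D)$ be the class of densities
\[
\pi(x)=\sum_{k=1}^K w_k\,\phi_1(x-\mu_k),\qquad w_k\ge w,\qquad |\mu_k-\mu_l|\le D .
\]
Necessarily $K\le K_0:=\lfloor 1/w\rfloor$. Gaussian modes of equal shape are the canonical setting of \cite{quanta}. Rescaling about the true centre is exact for each component, so this class isolates the cost of not knowing the centres.

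A \emph{schedule} is a sequence $0<\beta_1\le\dots\le\beta_n=1$, listed from hot to cold, with repeats allowed. The \emph{population} is $n$. The state is $\bx=(x_1,\dots,x_n)$, and the invariant density is
\[
\Pi(\bx)=\prod_{i=1}^n\pi_{\beta_i}(x_i),\qquad \pi_\beta\propto\pi^\beta .
\]

\begin{definition}
A \emph{blind sampler of order $r$} consists of a schedule and a proposal kernel $Q$ on $(\R^d)^n$ that alters at most $r$ chains at a time, together with an accept--reject rule that makes the resulting kernel $P$ reversible for $\Pi$. The schedule and $Q$ may depend on $d$, $D$ and $w$, but not on $\pi$.
\end{definition}

The proposal may depend in any way on all $n$ positions, and so may the choice of chains to be moved. The target enters only through the acceptance step, for example the general Metropolis--Hastings rule of \cite{tierney}. RWM, differential evolution, \cite{terbraak}, and the stretch move, \cite{goodman}, have order 1. The PT swap has order 2. So does the QuanTA swap about cluster centres, and so does a swap through any transport map fitted to the positions of the other chains.

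Performance is measured by $\Gap(P)=\inf_f\mathcal E(f)/\Var_\Pi(f)$, where
\[
\mathcal E(f)=\tfrac12\iint (f(\bx)-f(\bx'))^2\,\Pi(d\bx)P(\bx,d\bx').
\]

\section{Transformation Moves}\label{sec:moves}

Each move below applies a volume-preserving affine map $T$ to the positions $x$ of a set $J$ of at most three chains. The result is accepted with probability
\begin{equation}\label{eq:accept}
\min\{1,\Pi_J(Tx)/\Pi_J(x)\},\qquad \Pi_J=\prod_{i\in J}\pi_{\beta_i}.
\end{equation}

\subsection{Moves with Estimated Centres}

Let $\hat\mu$ and $\hat\mu'$ be drawn independently and uniformly from a finite list of points computed from the chains outside $J$. The \emph{jump}, which is the darting move of \cite{darting}, acts on one chain:
\[
T(x)=x-\hat\mu+\hat\mu'.
\]
The \emph{QuanTA swap} acts on chains $x$ and $y$ at inverse temperatures $a^2$ and $b^2$:
\[
T(x,y)=\Big(\hat\mu'+\frac ba(y-\hat\mu'),\ \hat\mu+\frac ab(x-\hat\mu)\Big).
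\]
In both cases $T$ is inverted by exchanging $\hat\mu$ and $\hat\mu'$, so \eqref{eq:accept} gives a reversible move. In \cite{quanta} each state is rescaled about its nearest centre. The random choice made here avoids the need to check that the nearest centre is preserved.

\subsection{Moves without Centres}

Regard inverse temperatures as masses and positions as velocities. The PT swap is then the head-on elastic collision of two equal masses. For masses $a^2$ and $b^2$ the \emph{collision} is
\[
T(x,y)=\big(y+\theta(y-x),\ x+\theta(y-x)\big),\qquad \theta=\frac{b^2-a^2}{a^2+b^2}.
\]
It reflects both points in their weighted mean $(a^2x+b^2y)/(a^2+b^2)$. Each state is rescaled, much as in QuanTA, with its partner serving as the centre.

The \emph{split--merge swap} acts on a chain $x$ at inverse temperature $2\beta$ and two chains $y_1,y_2$ at inverse temperature $\beta$:
\[
T(x;y_1,y_2)=\Big(\frac{y_1+y_2}2;\ x+\frac{y_1-y_2}2,\ x-\frac{y_1-y_2}2\Big).
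\]
The two hot states merge into a cold one, and their difference is reused to split the cold state. This recalls the moment-matching moves of \cite{richardson}.

Both maps are linear involutions, so \eqref{eq:accept} again gives reversible moves. Both conserve $\sum_J\beta_ix_i$ and $\sum_J\beta_ix_ix_i^\top$. Their acceptance probabilities are therefore unchanged when any quadratic polynomial is added to $\log\pi$, and they equal one for every Gaussian target.

What matters for a multimodal target is the effect on chains in different modes. For labels $\sigma=(\sigma_i)_{i\in J}$ put $\gamma_\sigma(x)=\prod_{i\in J}\phi_{\beta_i}(x_i-\mu_{\sigma_i})$.

\begin{proposition}\label{prop:mismatch}
Each map sends $\gamma_\sigma$ to the translate of $\gamma_{\sigma'}$ by a vector $(e_i)_{i\in J}$, where $\sigma'$ and $\rho^2=\sum_J\beta_i|e_i|^2$ are as follows.
\begin{center}
\begin{tabular}{|l|c|l|}
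\hline
Move & $\sigma\to\sigma'$ & $\rho^2$\\ \hline\hline
Jump at level $\beta$ & $k\to l$ & $\beta|(\hat\mu'-\mu_l)-(\hat\mu-\mu_k)|^2$\\
QuanTA swap & $(k,l)\to(l,k)$ & $(b-a)^2(|\hat\mu-\mu_k|^2+|\hat\mu'-\mu_l|^2)$\\
Collision & $(k,l)\to(l,k)$ & at most $2(b-a)^2D^2$\\
Split--merge & $(k;l,l)\to(l;k,k)$ & $0$\\ \hline
\end{tabular}
\end{center}
Consequently $\int\min\{\gamma_\sigma(x),\gamma_{\sigma'}(Tx)\}\,dx\ge\frac12e^{-\rho^2/4}$.
\end{proposition}

\begin{proof}
The linear part of each map preserves $\sum_J\beta_i|x_i|^2$, and hence the covariance of $\gamma_\sigma$. The table follows by applying $T$ to the mean. For the collision, both $e_i$ equal $\theta(\mu_l-\mu_k)$, and $(a^2+b^2)\theta^2\le2(b-a)^2$. Finally, any two densities satisfy $\int\min(f,g)\ge\frac12(\int\sqrt{fg})^2$, and here $\int\sqrt{fg}=e^{-\rho^2/8}$.
\end{proof}

\section{Estimating the Centres from Hotter Chains}\label{sec:centres}

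Each jump and each QuanTA swap is assigned a \emph{window} $W$, a fixed set of chains that it does not move. Let $X$ be the matrix with rows $\sqrt{\beta_i}\,x_i$, $i\in W$. Let $\hat X$ be its best approximation of rank at most $K_0$ in Frobenius norm, and write the rows of $\hat X$ as $\sqrt{\beta_i}\,\hat\mu_i$. The list of centres is $(\hat\mu_i)_{i\in W}$.

Alternatively, $\hat\mu_i$ may be the centre assigned to $x_i$ by a global minimiser of the $\beta$-weighted $K$-means objective of \cite{quanta}, with $K_0$ clusters. Everything below holds for either choice. The first has the advantage of needing only a singular value decomposition. The following inequality is standard in spectral clustering, see e.g.\ \cite{awasthi}.

\begin{proposition}\label{prop:centres}
For any labels $(\sigma_i)_{i\in W}$, let $G$ have rows $\sqrt{\beta_i}(x_i-\mu_{\sigma_i})$. Then
\[
\sum_{i\in W}\beta_i|\hat\mu_i-\mu_{\sigma_i}|^2\le8K_0\|G\|_{\mathrm{op}}^2 .
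\]
\end{proposition}

\begin{proof}
The matrix $X-G$ is a competitor in either minimisation, so $\|X-\hat X\|_F\le\|G\|_F$. The matrix $\Delta=\hat X-(X-G)$ has rank at most $2K_0$. Expanding $\|G-\Delta\|_F^2\le\|G\|_F^2$ gives $\|\Delta\|_F^2\le2\langle G,\Delta\rangle\le2\sqrt{2K_0}\|G\|_{\mathrm{op}}\|\Delta\|_F$.
\end{proof}

\section{The Three Schemes}\label{sec:schemes}

Each scheme has a list of moves, and one iteration performs a uniformly chosen move from the list. The list contains an RWM update of each chain $i$, with increment $N(0,I_d/(d\beta_i))$, and at most $n$ transformation moves. A parameter $\tau\in[1,D^2]$ trades population against acceptance rate; the natural choice is $\tau=1$. Scheme $r$ is a blind sampler of order $r$.

\medskip\noindent\textbf{Scheme 1 (jumps).} The inverse temperature levels are $2^{j-L}$, $1\le j\le L$, where $L$ is the least integer with $2^{1-L}D^2\le\tau$. Each level has $\lceil d/\tau\rceil$ chains. Each chain at a level $j\ge2$ has a jump whose window is level $j-1$.

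\medskip\noindent\textbf{Scheme 2 (QuanTA with collisions).} Choose an integer $1\le N\le d/\tau$, and put $h=\sqrt\tau/D$ and $\ell=\lceil(d/(N\tau))^{1/3}\rceil$. The levels are $b_1^2,\dots,b_L^2$, where
\[
b_0=0,\qquad b_{j+1}=\min\big\{1,\ b_j+\max\{h,\,b_j/(2\ell)\}\big\},
\]
and $L$ is the first index with $b_L=1$. Each level has $N$ chains. Consecutive chains $i$ and $i+1$ are joined by a collision, unless they lie at levels $j$ and $j+1$ with $j>2\ell$. In that case they are joined by a QuanTA swap whose window consists of the levels $j-\ell,\dots,j-1$.

\medskip\noindent\textbf{Scheme 3 (split--merge).} The levels are those of Scheme 1, with two chains each. Each chain at a level $j\ge2$ has a split--merge swap with the two chains of level $j-1$.

\section{Theoretical Limits on the Population in High Dimensions}\label{sec:theory}

\subsection{The Setup and Notation}

The letters $c$ and $C$ denote positive constants that depend only on $w$ and may change from line to line. The relation $\asymp$ means equality up to such constants.

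For a blind sampler of order $r$ and $0\le j<n$, let $M_j=\beta_1+\dots+\beta_j$. Let $m_j$ be the sum of the last $\min\{r-1,j\}$ terms of this sum. Empty sums are zero. Define
\[
\Lambda_j=\frac{\big(\sqrt{\beta_{j+1}}-\sqrt{m_j}\,\big)_+^2}{D^{-2}+(M_j+\beta_{j+1})/d}.
\]

Call a blind sampler \emph{$t$-efficient} if $\Gap(P)\ge e^{-t}$ for every $\pi\in\mathcal M(d,D)$. Let $n_r$ be the least population of a $t$-efficient sampler of order $r$. Let $L_N$ be the least $L$ for which there is a $t$-efficient sampler of order 2 with $N$ chains at each of $L$ levels. The levels need not be distinct, so $n_2=L_1$.

\subsection{Results and Interpretation}

\begin{theorem}[A Bottleneck for Every Blind Sampler]\label{thm:lower}
Consider a blind sampler of order $r$, with $r\le n\le d/20$, and let $0\le j<n$. There is a $\pi\in\mathcal M(d,D)$, with two components of equal weight, for which
\[
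\Gap(P)\le 14\,n\,32^r\binom nr\exp(-\Lambda_j/14000).
\]
\end{theorem}

\begin{proof}
See Section~\ref{app:lower}. The total inverse temperature of the chains in a mode is their Fisher information about its centre. Lemma~\ref{lem:key} shows that a blind move can rarely change this total by much. The lemma is then applied to the moves that bring the first of the chains $j+1,\dots,n$ into a mode.
\end{proof}

\textit{Remark 1:} The bottleneck is the set on which the chains $j+1,\dots,n$ all lie nearer to a specified one of the two means. Within-mode updates that never cross the bisecting hyperplane cannot remove it, even if they have full knowledge of $\pi$. Systematic scans are also covered. By a union bound, the stationary flow out of this set under a composition of $k$ blind moves is at most $k$ times the flow under their uniform mixture.

\begin{theorem}[Spectral Gaps of the Three Schemes]\label{thm:upper}
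Let $d\ge C$, $\log D\le\sqrt d$ and $1\le\tau\le\min\{\sqrt d,D^2\}$. For every $\pi\in\mathcal M(d,D)$,
\begin{align*}
\text{Scheme 1:}&& n&\le C\frac d\tau\log\Big(1+\frac D{\sqrt\tau}\Big), & \Gap(P)&\ge\frac{e^{-C\tau}}{d\,n^2};\\
\text{Scheme 2:}&& L&\le C\ell\log\Big(1+\frac D{\ell\sqrt\tau}\Big), & \Gap(P)&\ge\frac{e^{-C\tau}}{d\,n^4};\\
\text{Scheme 3:}&& n&\le C\log\Big(1+\frac D{\sqrt\tau}\Big), & \Gap(P)&\ge\frac{e^{-C\tau}}{d\,D^{C}}.
\end{align*}
\end{theorem}

\begin{proof}
See Section~\ref{app:upper}. Each chain is given a latent mode label, and Lemma~\ref{lem:transfer} reduces the problem to a Poincar\'e inequality for the labels. A move with estimated centres can be relied on only when its window contains every mode, so the label dynamics are constrained. Lemma~\ref{lem:poincare} shows that the constraint is harmless because windows consist of hotter chains.
\end{proof}

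\textit{Remark 2:} Take $\tau=N=1$. If $D\le d^{1/3}$, then Scheme 2 uses only collisions, on $\lceil D\rceil$ levels spaced by at most $1/D$ in $\sqrt\beta$. Its gap is at least $c/(dD^4)$, and the factor $d$ comes entirely from RWM within a mode. For larger $D$ the schedule continues geometrically, with $O(d^{1/3}\log D)$ chains in all. Ordinary swaps need order $d^{1/2}\log D$ chains to span the same temperatures at non-degenerate acceptance rates.

\begin{theorem}[The Least Population]\label{thm:main}
There is a constant $C_0$, depending only on $w$, such that the following holds whenever $C_0\log(dD)\le t\le\min\{\sqrt d,\,D^2/C_0\}$:
\[
n_1\asymp\frac dt\log\frac{D^2}t,\qquad
n_2\asymp\Big(\frac dt\Big)^{1/3}\log\Big(1+\frac{D}{d^{1/3}t^{1/6}}\Big),\qquad
n_r\asymp\log\frac{D^2}t,
\]
the last uniformly in $r\ge3$. Moreover, for $1\le N\le d/t$,
\[
L_N\asymp\kappa\log\Big(1+\frac D{\kappa\sqrt t}\Big),\qquad \kappa=\Big(\frac d{Nt}\Big)^{1/3}.
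\]
\end{theorem}

\begin{proof}
The upper bounds come from Theorem~\ref{thm:upper} with $\tau$ a small multiple of $t$. For the lower bounds, Theorem~\ref{thm:lower} forces $\Lambda_j\le Ct$ for every $j$, which limits how quickly the schedule can cool. The calculation is in Section~\ref{app:main}.
\end{proof}

\textit{Remark 3:} The table in the Introduction is the case $D=d^a$, $t=A\log d$. The formula for $L_N$ answers the question of how to choose $N$. For distant modes, $N$ copies reduce the number of levels only by about $N^{1/3}$. The total population is therefore smallest, up to a constant, for a single schedule that supplies its own centres. When $D\le\kappa\sqrt t$, no use of the other chains improves on the order achieved by collisions.

\textit{Remark 4:} The drop from order 2 to order 3 comes from a conservation law. A two-chain swap across different modes and temperatures changes the total inverse temperature in each mode, and Lemma~\ref{lem:key} limits such changes. The split--merge swap leaves both totals fixed, so it needs no information about either centre.

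\section{Conclusion and Further Work}

On Gaussian mixtures, QuanTA can learn its centres from a population smaller than the one that PT needs for its temperatures alone. When it is combined with collisions at the hot end, no blind method that moves two chains at a time improves on its population by more than a constant factor. Moving three chains removes the polynomial dependence on the dimension.

These results concern population size and do not establish optimal running time. The powers of $n$ and $D$ in Theorem~\ref{thm:upper} have not been optimised. The relaxation time bound for Scheme 3 is polynomial in $D$, whereas that for Scheme 2 is polynomial in $\log D$, so the smaller population need not be the faster one. No simulations are reported.

The lower bounds do not apply to proposals that evaluate $\pi$, such as the optimisation step recommended in \cite{quanta}; they measure the cost of omitting that step. Nor do they apply to simulated tempering, whose invariant law is not of product form. The upper bounds use modes of equal shape, and with unequal variances power tempering can be exponentially slow for a different reason, \cite{torpid}. It would be interesting to combine the centre-free moves with tempering paths that preserve the modal weights.

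\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The Chernoff bound for the chi-squared distribution gives, for a standard Gaussian vector $Y\in\R^d$ and $s>0$,
\begin{equation}\label{eq:chi}
\mathbb P\big(|Y|\ge(1+s)\sqrt d\big)\le e^{-ds^2/2},\qquad \mathbb P\big(|Y|\le(1-s)\sqrt d\big)\le e^{-ds^2/2}.
\end{equation}

\begin{definition}\label{def:flow}
For a set $J$ of chains write $\bx=(x,z)$, where $x$ holds the chains in $J$ and $z$ the others. Denote:
\begin{itemize}
\item $Q_z(x,dx')=Q((x,z),dx'\times\{z\})$, a kernel of mass at most one;
\item $\lambda=dz\,dx\,Q_z(x,dx')$, and $\lambda'$ its image under the exchange of $x$ and $x'$;
\item $\bar\lambda=\lambda+\lambda'$, $q=d\lambda/d\bar\lambda$ and $q'=d\lambda'/d\bar\lambda$;
\item $\gamma_S(x\mid\mu)=\prod_{i\in J}\phi_{\beta_i}(x_i-\mu\one_{\{i\in S\}})$, for $S\subseteq J$ and $\mu\in\R^d$.
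\end{itemize}
Since the sampler is blind, $\bar\lambda$, $q$ and $q'$ do not depend on the target.
\end{definition}

\begin{lemma}[Moves that Change the Information]\label{lem:key}
Let $p(\mu,z)$ be a positive probability density such that $\mu\mapsto\log p(\mu,z)+M|\mu|^2/2$ is convex for each $z$, where $M\ge0$. Suppose that $m=\sum_{i\in S}\beta_i$ is less than $m'=\sum_{i\in S'}\beta_i$. Then
\[
\iint p(\mu,z)\min\{\gamma_S(x\mid\mu)q,\ \gamma_{S'}(x'\mid\mu)q'\}\,d\mu\,d\bar\lambda
\le3\exp\Big(-\frac{d(\sqrt{m'}-\sqrt m)^2}{144(M+96m')}\Big).
\]
\end{lemma}

\begin{proof}
Put $\delta=\sqrt{m'}-\sqrt m$ and $B=M+96m'$, and define the scores
\[
\xi=\sum_{i\in S}\beta_i(x_i-\mu),\qquad \xi'=\sum_{i\in S'}\beta_i(x'_i-\mu).
\]
Under $\gamma_S$ and $\gamma_{S'}$ these have laws $N(0,mI_d)$ and $N(0,m'I_d)$. On the region $|\xi|>\sqrt d(\sqrt m+\delta/3)$, bound the minimum by its first argument. On the region $|\xi'|<\sqrt d(\sqrt{m'}-\delta/3)$, bound it by its second. By \eqref{eq:chi}, each region contributes at most $e^{-d\delta^2/(18m')}\le e^{-d\delta^2/(144B)}$.

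Outside these regions $|\xi'-\xi|^2\ge d\delta^2/9$. Put $v=(\xi'-\xi)/(2B)$. Then
\begin{align*}
\gamma_S(x\mid\mu-v)&=\gamma_S(x\mid\mu)\,e^{-\langle v,\xi\rangle-m|v|^2/2},\\
\gamma_{S'}(x'\mid\mu+v)&=\gamma_{S'}(x'\mid\mu)\,e^{\langle v,\xi'\rangle-m'|v|^2/2},\\
p(\mu-v,z)\,p(\mu+v,z)&\ge p(\mu,z)^2e^{-M|v|^2},
\end{align*}
the last by convexity. The three exponents sum to at least
\[
\langle v,\xi'-\xi\rangle-B|v|^2=\frac{|\xi'-\xi|^2}{4B}\ge\frac{d\delta^2}{36B}.
\]
A minimum is at most the geometric mean, so the integrand is at most
\[
e^{-d\delta^2/(72B)}\big[p(\mu-v,z)\gamma_S(x\mid\mu-v)q\big]^{1/2}\big[p(\mu+v,z)\gamma_{S'}(x'\mid\mu+v)q'\big]^{1/2}.
\]
For fixed $(z,x,x')$, the maps $\mu\mapsto\mu-v$ and $\mu\mapsto\mu+v$ are affine, with linear parts $(1+\eta)I_d$ and $(1-\eta)I_d$, where $\eta=(m'-m)/(2B)\le1/2$. The two brackets therefore have integrals at most $(1+\eta)^{-d}$ and $(1-\eta)^{-d}$. By the Cauchy--Schwarz inequality the remaining contribution is at most
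\[
e^{-d\delta^2/(72B)}(1-\eta^2)^{-d/2}\le\exp\Big(-\frac{d\delta^2}{72B}+\frac{2d\eta^2}3\Big).
\]
Since $\eta^2\le\delta^2m'/B^2\le\delta^2/(96B)$, this is at most $e^{-d\delta^2/(144B)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\beta_{j+1}>m_j$, since the bound is trivial otherwise. Call the chains $i\le j$ hot and the others cold.

\emph{Step 1: the bottleneck.} For $\mu\ne0$ take $\pi(x)=\frac12\phi_1(x)+\frac12\phi_1(x-\mu)$. Then
\[
\pi_\beta(x)=\frac{(\beta/2\pi)^{d/2}}{Z_\beta(\mu)}\big(e^{-|x|^2/2}+e^{-|x-\mu|^2/2}\big)^\beta,\qquad 1\le Z_\beta(\mu)\le2,
\]
because $\beta\le1$. Let $H=\{x:|x|\le|x-\mu|\}$. By symmetry $\pi_\beta(H)=1/2$, and
\begin{equation}\label{eq:compare}
\tfrac12\phi_\beta\le\pi_\beta\le2\phi_\beta\ \text{ on }H,\qquad \pi_\beta\le2\phi_\beta(\cdot-\mu)\ \text{ off }H.
\end{equation}
In particular $\pi_\beta(\cdot\mid H)\ge\phi_\beta$ on $H$. Its total variation distance from $\phi_\beta$ is thus at most $\phi_\beta(H^c)\le e^{-\beta|\mu|^2/8}$.

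Let $E$ be the event that every cold chain lies in $H$. Let $\varepsilon(\mu)$ be the probability of leaving $E$ in one step from $\Pi(\cdot\mid E)$. Since $\Pi(E)\le1/2$, the test function $\one_E$ gives $\Gap(P)\le2\varepsilon(\mu)$.

\emph{Step 2: reduction to Gaussian integrals.} Every move is confined to some set $J$ of size $r$. The stationary flow of accepted non-trivial moves within $J$ is symmetric and is at most $\Pi(x,z)\lambda$. It is therefore at most $\min\{\Pi(x,z)q,\Pi(x',z)q'\}\bar\lambda$. The part of $E$ that concerns $J$ has probability at least $2^{-r}$, so
\[
\varepsilon(\mu)\le2^r\sum_J\int_{\mathrm{exit}}\Pi(z\mid E)\min\{\Pi_J(x)q,\Pi_J(x')q'\}\,d\bar\lambda .
\]
Here ``exit'' means that all cold components of $x$ lie in $H$ and some cold component of $x'$ does not. Replace the conditional density $\Pi(z\mid E)$ by
\[
\tilde\Pi_J(z\mid\mu)=\prod_{i\notin J,\ i\le j}\pi_{\beta_i}(z_i)\prod_{i\notin J,\ i>j}\phi_{\beta_i}(z_i).
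\]
The $z$-marginal of $\Pi_J(x)\lambda$ is at most Lebesgue measure, so this changes each integral by at most $ne^{-\beta_{j+1}|\mu|^2/8}$. Now split each integral according to the sets $S$ and $S'$ of components of $x$ and $x'$ outside $H$. Using \eqref{eq:compare},
\begin{equation}\label{eq:exit}
\varepsilon(\mu)\le2^r\binom nr ne^{-\beta_{j+1}|\mu|^2/8}+4^r\sum_{J,S,S'}I_{J,S,S'}(\mu),
\end{equation}
where
\[
I_{J,S,S'}(\mu)=\int\tilde\Pi_J(z\mid\mu)\min\{\gamma_S(x\mid\mu)q,\gamma_{S'}(x'\mid\mu)q'\}\,d\bar\lambda .
\]
There are at most $4^r\binom nr$ terms. In each of them $S'$ contains a cold chain, and $S$ consists of at most $r-1$ hot chains. Hence $m\le m_j<\beta_{j+1}\le m'$.

\emph{Step 3: averaging over $\mu$.} Put $\alpha=4d/D^2$ and define probability densities
\[
p(\mu)\propto\phi_\alpha(\mu)\prod_{i\le j}Z_{\beta_i}(\mu),\qquad
p_J(\mu)\propto\phi_\alpha(\mu)\prod_{i\le j,\ i\notin J}Z_{\beta_i}(\mu).
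\]
Then $p\le2^rp_J$ and $p\le2^n\phi_\alpha$. The factors $Z_{\beta_i}$ cancel in $p_J(\mu)\tilde\Pi_J(z\mid\mu)$. Also
\[
\log\big(e^{-|z_i|^2/2}+e^{-|z_i-\mu|^2/2}\big)+\frac{|\mu|^2}2=-\frac{|z_i|^2}2+\log\big(e^{|\mu|^2/2}+e^{\langle z_i,\mu\rangle}\big)
\]
is convex in $\mu$. Lemma~\ref{lem:key} therefore applies to $p_J\tilde\Pi_J$ with $M=\alpha+M_j$. The quantity $(\sqrt{m'}-\sqrt m)^2/(M+96m')$ increases in $m'$ and decreases in $m$, and $144\times96<14000$. Thus
\[
\int I_{J,S,S'}(\mu)\,p(\mu)\,d\mu\le3\cdot2^re^{-\Lambda_j/14000}.
\]
By \eqref{eq:chi}, the shell $D/4\le|\mu|\le D$ has $p$-probability at least $1-2^{n+1}e^{-d/8}\ge1/2$. It therefore contains a point $\mu$ at which the sum in \eqref{eq:exit} is at most twice its mean. The corresponding target belongs to $\mathcal M(d,D)$, and $\beta_{j+1}|\mu|^2/8\ge\beta_{j+1}D^2/128\ge\Lambda_j/128$. For this target,
\[
\Gap(P)\le\binom nr\big(2^{r+1}n+12\cdot32^r\big)e^{-\Lambda_j/14000}.\qedhere
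\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Two published estimates are used.
\begin{itemize}
\item[(A)] RWM for $N(\mu,I_d/\beta)$, with increments $N(0,I_d/(d\beta))$, has spectral gap at least $c/d$ for an absolute constant $c>0$, \cite[Theorem 1]{andrieu}.
\item[(B)] An $s\times d$ matrix of independent standard Gaussians has operator norm above $\sqrt s+\sqrt d+y$ with probability at most $e^{-y^2/2}$, \cite[Theorem II.13]{davidson}.
\end{itemize}

Consider first the schedules. The bounds on $n$ for Schemes 1 and 3 are immediate. In Scheme 2, the quantity $b_j+2\ell h$ grows by a factor of at least $1+1/(4\ell)$ at every step before the last. Hence $L\le1+5\ell\log(1+1/(2\ell h))$. This gives the stated bound, since $\ell\log(1+1/(\ell h))\ge\log2$.

The step $b_{j+1}-b_j$ is at most $h$ for $j\le2\ell$, at most $b_j/(2\ell)$ for $j>2\ell$, and at most $b_j/\ell$ for all $j\ge\ell$. In particular $b_{j-\ell}\ge b_j/e$ for $j>2\ell$. So in Schemes 1 and 2 alike, the inverse temperatures in a window lie in $[\beta/8,\beta]$, where $\beta$ is that of the hottest chain moved. The window size $s$ is $\lceil d/\tau\rceil$ in Scheme 1 and $N\ell$ in Scheme 2. Under the hypotheses of the theorem,
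\begin{equation}\label{eq:sizes}
s\ge d^{1/6},\qquad n\le Cd\log(1+D)\le Cd^{3/2}.
\end{equation}

The proof uses latent labels, in the manner of the soft decomposition of \cite{ge}.

\begin{definition}\label{def:labels}
Let $u_k(x)=e^{-|x-\mu_k|^2/2}$ and
\[
g_\beta(x)=\frac{(\sum_kw_ku_k(x))^\beta}{\sum_ku_k(x)^\beta}\in[w^2,1].
\]
Independently for each chain $i$, give the pair (label $\sigma_i$, position $x_i$) the density proportional to $g_{\beta_i}(x)\phi_{\beta_i}(x-\mu_k)$ at $(k,x)$. Write $\nu_{\beta_i}$ for the law of $\sigma_i$, and $\nu$ for the law of $\sigma=(\sigma_1,\dots,\sigma_n)$.
\end{definition}

The positions then have law $\Pi$. Moreover $\nu_\beta(k)\ge w^3$, and the density of $x_i$ given $\sigma_i=k$ lies between $w^2$ and $w^{-2}$ times $\phi_{\beta_i}(\cdot-\mu_k)$. In particular $\phi_\beta(\cdot-\mu_k)\le C\pi_\beta$.

\begin{lemma}[Stability of the Modal Weights]\label{lem:weights}
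For each $k$, the function $\beta\mapsto\log\nu_\beta(k)$ has total variation at most $C$ on $(0,1]$.
\end{lemma}

\begin{proof}
Here $\nu_\beta(k)=A_k/\sum_lA_l$, where $A_k=\int g_\beta\,\phi_\beta(\cdot-\mu_k)\in[w^2,1]$. It suffices to bound the variation of each $A_k$. Put $a=\sqrt\beta$ and $\Delta_l=|\mu_l-\mu_k|$, and substitute $x=\mu_k+Y/a$ with $Y$ standard Gaussian. Then $A_k=\E e^\Psi$, where
\[
\Psi=\beta\log\sum_lw_le^{y_l/\beta}-\log\sum_le^{y_l}\le0,\qquad y_l=a\langle Y,\mu_l-\mu_k\rangle-\frac{a^2\Delta_l^2}2 .
\]
Define probability vectors $p_l\propto w_le^{y_l/\beta}$ and $p'_l\propto e^{y_l}$. At fixed $y$,
\[
\partial_\beta\Psi=-\sum_lp_l\log(p_l/w_l)\in[\log w,0].
\]
Since $y_k=0$ and $\beta\le1$,
\[
|\partial_{y_l}\Psi|=|p_l-p'_l|\le w^{-1}\min\{1,e^{y_l}\}\le w^{-1}e^{y_l/2}.
\]
Completing the square gives $\E[e^{y_l/2}|\partial_ay_l|]\le\Delta_l(1+a\Delta_l)e^{-a^2\Delta_l^2/8}$. Therefore
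\[
\Big|\frac{dA_k}{da}\Big|\le2\log\frac1w+\frac1w\sum_l\Delta_l(1+a\Delta_l)e^{-a^2\Delta_l^2/8},
\]
and the integral of the right side over $0<a\le1$ is at most $C$.
\end{proof}

For the analysis, give each chain with $\beta_iD^2\le\tau$ an extra dummy transformation move, with $T$ the identity. Its Dirichlet form is zero. Suppose that $\sigma$ and $\sigma'$ agree outside the set $J$ of a transformation move. Their \emph{overlap} under this move is
\[
\E\Big[\int\min\{\gamma_{\sigma}(x),\gamma_{\sigma'}(Tx)\}\,dx\ \Big|\ (\sigma_i)_{i\notin J}\Big].
\]
The expectation is over the positions $z$ outside $J$ and the random choice of centres, and $\gamma_\sigma$ involves only the labels in $J$. Call a window \emph{balanced} if each label occurs in it at least $w^3s/2$ times.

\begin{lemma}[Available Label Changes]\label{lem:links}
Each of the following changes $\sigma\to\sigma'$, called \emph{links}, has overlap at least $e^{-C\tau}$:
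\begin{enumerate}
\item relabelling a chain at the hottest level;
\item exchanging the labels of two chains joined by a collision;
\item the change $(k;l,l)\to(l;k,k)$ on the chains of a split--merge swap;
\item exchanging the labels of two chains joined by a QuanTA swap with a balanced window;
\item relabelling a chain whose jump has a balanced window.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:mismatch} it suffices that $\rho^2\le C\tau$ with probability at least $c$. The dummy move is a jump with $\hat\mu=\hat\mu'$, so $\rho^2\le\tau$ in case 1. In case 2, $\rho^2\le2h^2D^2=2\tau$. In case 3, $\rho=0$.

For cases 4 and 5, condition on the labels in the window. The matrix $G$ of Proposition~\ref{prop:centres} has density at most $w^{-2s}$ times the standard Gaussian density. Apply (B) with $y=C\sqrt s$. With probability at least $1/2$,
\[
\sum_{i\in W}\beta_i|\hat\mu_i-\mu_{\sigma_i}|^2\le C(d+s).
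\]
On this event, all but at most $w^3s/4$ of the indices satisfy $\beta_i|\hat\mu_i-\mu_{\sigma_i}|^2\le C(1+d/s)$. The window is balanced, so each label has at least $w^3s/4$ such indices. Thus, with probability at least $w^6/32$,
\[
\beta|\hat\mu-\mu_k|^2+\beta|\hat\mu'-\mu_l|^2\le C(1+d/s),
\]
where $\beta$ belongs to the hottest chain moved. In case 4 this gives $\rho^2\le C\ell^{-2}(1+d/(N\ell))\le C\tau$. In case 5 it gives $\rho^2\le C(1+d/s)\le C\tau$.
\end{proof}

For a function $F$ of the labels define
\[
\mathcal D(F)=\sum_{\text{links }\sigma\to\sigma'}\nu(\sigma)(F(\sigma)-F(\sigma'))^2 .
\]

\begin{lemma}[From Labels to Positions]\label{lem:transfer}
If $\Var_\nu(F)\le A\,\mathcal D(F)$ for all $F$, where $A\ge1$, then $\Gap(P)\ge e^{-C\tau}/(Adn^2)$.
\end{lemma}

\begin{proof}
For $f\in L^2(\Pi)$ put $F(\sigma)=\E[f\mid\sigma]$ and $V(\sigma)=\Var(f\mid\sigma)$. Let $\bar{\mathcal E}$ be the sum of the Dirichlet forms of $f$ over the moves in the list, so that $\bar{\mathcal E}\le2n\mathcal E(f)$.

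Given $\sigma$, the positions are independent. Tensorisation of variance gives
\[
\E V\le\sum_i\E\,\Var\big(f\mid\sigma_i,(x_{i'})_{i'\ne i}\big).
\]
Each conditional variance is at most $w^{-2}$ times the variance under $\phi_{\beta_i}(\cdot-\mu_{\sigma_i})$. By (A), that is at most $Cd$ times the RWM Dirichlet form for this Gaussian. A Metropolis form is homogeneous and increasing in the target density, and $\phi_\beta(\cdot-\mu_k)\le C\pi_\beta$. Hence
\begin{equation}\label{eq:within}
\E V\le Cd\,\bar{\mathcal E}.
\end{equation}

Now take a link $\sigma\to\sigma'$ and its move, and write
\[
F(\sigma)-F(\sigma')=[F(\sigma)-f(x,z)]+[f(x,z)-f(Tx,z)]+[f(Tx,z)-F(\sigma')].
\]
Square this, and integrate against the measure on $(z,T,x)$ whose total mass is the overlap. Under that measure, the laws of $(x,z)$ and $(Tx,z)$ are at most $C$ times the laws of $\bx$ given $\sigma$ and given $\sigma'$, because $|J|\le3$ and $T$ preserves volume. Also $\gamma_\sigma,\gamma_{\sigma'}\le C\Pi_J$. Lemma~\ref{lem:links} therefore gives
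\[
(F(\sigma)-F(\sigma'))^2\le e^{C\tau}\big[V(\sigma)+V(\sigma')+U(\sigma)\big],
\]
where
\[
U(\sigma)=\E\Big[\int\min\{\Pi_J(x),\Pi_J(Tx)\}(f(x,z)-f(Tx,z))^2dx\ \Big|\ (\sigma_i)_{i\notin J}\Big].
\]
The mean of $U$ is twice the Dirichlet form of the move. For a given move, each configuration belongs to at most $C$ links, and $\nu(\sigma)\le C\nu(\sigma')$ on each link. There are at most $2n$ transformation moves, including the dummies. Summing gives $\mathcal D(F)\le e^{C\tau}(n\,\E V+\bar{\mathcal E})$. Together with \eqref{eq:within},
\[
\Var_\Pi(f)=\E V+\Var_\nu(F)\le Ae^{C\tau}nd\,\bar{\mathcal E}.\qedhere
\]
\end{proof}

The first part of the next proof is a simple case of the constrained Poincar\'e inequality of \cite{martinelli}. The paths used for Scheme 2 follow \cite{madras} and \cite{woodard}.

\begin{lemma}[Poincar\'e Inequality for the Labels]\label{lem:poincare}
The hypothesis of Lemma~\ref{lem:transfer} holds with $A=C$ for Scheme 1, $A=Cn^2$ for Scheme 2, and $A=D^C$ for Scheme 3.
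\end{lemma}

\begin{proof}
Let $\mathcal B_i$ be the event that every window contained in $\{1,\dots,i-1\}$ is balanced. In Scheme 3 this is the sure event. By the Chernoff bound and \eqref{eq:sizes},
\[
\sum_i\nu(\mathcal B_i^c)\le n^2K_0e^{-w^3s/8}\le1/4
\]
for $d\ge C$. Write $\sigma^{i,k}$ for $\sigma$ with its $i$th label set to $k$, and put
\[
\mathcal V_i=\sum_{\sigma\in\mathcal B_i}\sum_k\nu(\sigma)(F(\sigma)-F(\sigma^{i,k}))^2 .
\]
Let $R_i$ be $F$ minus its average over $\sigma_i$, and let $\mathcal F_i$ be generated by $\sigma_i,\dots,\sigma_n$. The martingale decomposition gives $\Var_\nu(F)=\sum_i\E\big[\E[R_i\mid\mathcal F_i]^2\big]$. Split $R_i$ on $\mathcal B_i$, which is independent of $\mathcal F_i$. By the Cauchy--Schwarz inequality,
\[
\E\big[\E[R_i\mid\mathcal F_i]^2\big]\le2\E[\one_{\mathcal B_i}R_i^2]+2\nu(\mathcal B_i^c)\E[R_i^2]\le2\mathcal V_i+2\nu(\mathcal B_i^c)\Var_\nu(F).
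\]
Summing over $i$ yields $\Var_\nu(F)\le4\sum_i\mathcal V_i$.

\emph{Scheme 1.} Every non-zero term of $\sum_i\mathcal V_i$ is a different link. So $\sum_i\mathcal V_i\le\mathcal D(F)$.

\emph{Scheme 2.} Join $\sigma\in\mathcal B_i$ to $\sigma^{i,k}$ as follows. Carry the $i$th label to position 1 by adjacent exchanges, replace it by $k$, and carry it back. When positions $j$ and $j+1$ are exchanged, the labels at positions below $j$ are still those of $\sigma$. Any window used by that exchange lies among those positions and is therefore balanced. So all $2i-1$ steps are links.

An intermediate configuration $\sigma''$ is obtained from $\sigma$ by shifting a block of labels by one position, removing one label and inserting one. Lemma~\ref{lem:weights} and the bound $\nu_\beta(k)\ge w^3$ give $\nu(\sigma)\le C\nu(\sigma'')$. For fixed $i$, a non-trivial step and its direction of travel determine all labels of $\sigma$ other than $\sigma_i$. Each link is thus used at most $C$ times. The Cauchy--Schwarz inequality along the paths gives $\mathcal V_i\le Cn\,\mathcal D(F)$.

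\emph{Scheme 3.} At the hottest level $\mathcal V_i\le\mathcal D(F)$. For any other chain $i$, let $i_1$ and $i_2$ be the chains of the next hotter level. On these three chains use the path
\[
(k;k_1,k_2)\to(k;l,k_2)\to(k;l,l)\to(l;k,k)\to(l;k_1,k)\to(l;k_1,k_2).
\]
The middle step is a link, and the others relabel $i_1$ or $i_2$. Only three labels change, so $\mathcal V_i\le C(\mathcal V_{i_1}+\mathcal V_{i_2}+\mathcal D(F))$. There are at most $2+2\log_2D$ levels, so induction gives $\sum_i\mathcal V_i\le D^C\mathcal D(F)$.
\end{proof}

Lemmas~\ref{lem:transfer} and~\ref{lem:poincare} give the three gap bounds of Theorem~\ref{thm:upper}. For Scheme 3, the factor $n^2$ is absorbed into $D^C$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The hypotheses imply $d\ge t^2\ge C_0^2$, $\log(1+D)\le t/C_0$ and $t/d\le1/C_0$. The other constants below do not depend on $C_0$, which is taken large in terms of them.

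\emph{Upper bounds.} Apply Theorem~\ref{thm:upper} with $\tau=ct$, where $c$ is small enough that its factor $e^{-C\tau}$ is at least $e^{-t/2}$. Since $n\le Cd\log(1+D)$, the denominators there are at most $(dD)^C\le e^{t/2}$. The three schemes are therefore $t$-efficient. They have the stated sizes, because $\ell\asymp\kappa$ and $\tau\asymp t$.

\emph{Lower bounds.} Take a $t$-efficient sampler of order $r$. One may assume $n\le(d/t)\log(1+D)$ if $r\le2$, and $n\le\log(1+D)$ if $r\ge3$, since the claimed bounds hold otherwise. Then $n\le d/20$. Replacing $r$ by $\min\{r,n\}$ does not change any $m_j$, and the prefactor in Theorem~\ref{thm:lower} is at most $e^t$. Hence $\Lambda_j\le Ct$ for every $j$. Now use
\[
\beta_{j+1}\le2M_j+2\big(\sqrt{\beta_{j+1}}-\sqrt{m_j}\,\big)_+^2
\]
and the smallness of $t/d$ to remove $\beta_{j+1}$ from the denominator of $\Lambda_j$. For an absolute constant $C_1$, this gives
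\begin{equation}\label{eq:speed}
\big(\sqrt{\beta_{j+1}}-\sqrt{m_j}\,\big)_+^2\le C_1t\big(D^{-2}+M_j/d\big),\qquad 0\le j<n .
\end{equation}
Take $C_0\ge C_1^2$, so that $\log(D^2/(C_1t))\ge\frac12\log(D^2/t)$.

\emph{Order 1.} Here $m_j=0$. By \eqref{eq:speed}, $U_j=D^{-2}+M_j/d$ satisfies $U_{j+1}\le(1+C_1t/d)U_j$. Thus
\[
1=\beta_n\le C_1tU_{n-1}\le C_1tD^{-2}e^{C_1nt/d},
\]
and $n\ge c(d/t)\log(D^2/t)$.

\emph{Order 2.} Let the levels be $b_1^2\le\dots\le b_L^2=1$, with $N$ chains each. Put $b_0=0$, $h=\sqrt t/D$ and
\[
U_j=(\kappa h+b_j)^2+\kappa^{-1}\sum_{i\le j}b_i^2 .
\]
At the index $jN$, inequality \eqref{eq:speed} gives
\[
(b_{j+1}-b_j)^2\le C_1\Big(h^2+\kappa^{-3}\sum_{i\le j}b_i^2\Big)\le C_1U_j/\kappa^2 .
\]
Since $\kappa\ge1$, it follows that $U_{j+1}\le(1+C/\kappa)U_j$. Hence
\[
(\kappa h+1)^2\le U_L\le e^{CL/\kappa}(\kappa h)^2,
\]
which is the lower bound on $L_N$. The case $N=1$ gives $n_2$.

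\emph{Any order.} Since $m_j\le M_j$ and $t/d$ is small, \eqref{eq:speed} gives $\beta_{j+1}\le3M_j+2C_1t/D^2$. So $M_j+C_1t/D^2$ grows by a factor of at most 4 at each step, and $1\le4^nC_1t/D^2$. Therefore $n\ge c\log(D^2/t)$.\qed

\end{document}
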